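\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}

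\begin{document}
\pagestyle{plain}

\title{Robust Sparse Phase Retrieval at the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\gamma<1/2$ and $\epsilon>0$. We show that, for large $N$,
$$\frac{4s}{1-2\gamma}+\epsilon\, s\log(eN/s)$$
magnitude measurements suffice to approximate every vector in $\CC^N$ in polynomial time, with the usual $\ell_2/\ell_1$ guarantee of order $s$, even if an adversary replaces a fraction $\gamma$ of the measurements and adds noise to the rest. The constants in the error bound depend only on $\gamma$ and $\epsilon$. No decoder, efficient or not, can lower the constant in the first term or do without the second.
\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec:Intro}

We study the recovery of a sparse or compressible vector $\vx\in\CC^N$, up to a global phase, from measurements
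\begin{equation}
\vb:=|\mathcal{A}\vx|^2+\vn .
\label{equ:meas}
\end{equation}
Here $\mathcal{A}\in\CC^{\tilde m\times N}$ is a matrix that we may design, $|\cdot|^2$ acts entrywise, and $\vn\in\RR^{\tilde m}$ is arbitrary. In particular, $\vn$ may depend on $\mathcal{A}$ and $\vx$, and a fraction $\gamma$ of its entries may be outliers of any size.

Iwen, Viswanathan and Wang \cite{IVW} proved that $\tilde m=\cO(s\log(N/s))$ measurements allow stable recovery of all $s$-sparse and compressible vectors in polynomial time. They take $\mathcal{A}=\cP\cC$, recover $\cC\vx$ by PhaseLift, and then recover $\vx$ by $\ell_1$-minimization. Bahmani and Romberg \cite{BR} analyze a related two-stage method. The order $s\log(N/s)$ is optimal, but the count is not. Counting alone forces only about $4s/(1-2\gamma)$ measurements, and stability forces a multiple of $s\log(N/s)$ that shrinks as the permitted error constant grows. In contrast, $\ell_1$-minimization needs $\cC$ to have at least an \emph{absolute} constant times $s\log(N/s)$ rows \cite[Theorem 10.11]{FR}, and recovering an arbitrary vector $\cC\vx$ costs a further factor of about four \cite{HMW}. \emph{Can an efficient and stable method work with as few measurements, and as many outliers, as an exhaustive search?}

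We show that it can. For every $\gamma<1/2$ and $\epsilon>0$, Theorem~\ref{thm:main} achieves the error bound of \cite{IVW}, with the largest $\gamma\tilde m$ entries of $\vn$ deleted from the noise term, as soon as
\begin{equation}
\tilde m\ \ge\ \frac{4s}{1-2\gamma}+\epsilon\, s\log(eN/s).
\label{equ:count}
\end{equation}
One matrix serves all $\vx$ and $\vn$, the decoder runs in polynomial time, and the constants do not depend on $s$ or $N$. Thus, when $s/N\to0$, any fixed positive multiple of $s\log(N/s)$ is enough. When $s$ is proportional to $N$, the sharp threshold is $4s/(1-2\gamma)$. The case $s=N$ gives the sharp threshold $4N/(1-2\gamma)$ for ordinary phase retrieval with outliers.

Earlier work achieves parts of this separately. PhaseCode \cite{PhaseCode} uses close to $4s$ noiseless measurements to find all but a small fraction of the entries of a fixed sparse vector. Other efficient designs \cite{BM,LN} are robust, with $\cO(s\log N)$ or more measurements. Xia and Xu \cite{XX} prove instance optimality from $\cO(s\log(N/s))$ phaseless measurements for a nonconvex decoder. For dense vectors, $4N-4$ generic measurements are injective \cite{CEHV}. The efficient low-redundancy method of \cite{BH} has error bounds that depend on the dimension, while the dimension-free bound of \cite{BW} for real frames of redundancy above two comes without an efficient decoder. For Gaussian measurements, a small constant fraction of outliers can be handled efficiently \cite{Hand,DB}. Huang, Li and Xu obtain the fraction $0.1185$ for a robust form of PhaseLift \cite{HLX1}, and show that $0.1185$ and $0.2043$ are the breakdown points of two nonconvex least absolute deviation estimators, in a real setting that allows sparsity constraints \cite{HLX2}. To our knowledge, \eqref{equ:count} is new even for $\gamma=0$, and even for $s=N$.

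We keep the factorization $\mathcal{A}=\cP\cC$ of \cite{IVW} and change both factors. First, we choose $\cC$ so that $\cC\vx$ is itself nearly sparse. Second, we construct a matrix $\cP$ that pays almost nothing for the zero entries of $\cC\vx$, and pays the least possible price for the nonzero ones. Each row of $\cP$ combines a few short blocks of an encoded signal with widely separated weights. At any stage of decoding, the uncertainty in almost every row is then dominated by a single block. Wherever the outliers are placed, a fixed fraction of the blocks dominate enough correct rows to be refined by a search of constant size.

\section{Background}
\label{sec:background}

This section collects the known results that we use. Let $\|\vx\|_0$ be the number of nonzero entries of $\vx$, let $\vx_S$ be its restriction to an index set $S$, and put
$$\sigma_s(\vx)_r:=\min_{\|\vz\|_0\le s}\|\vx-\vz\|_r,\qquad \dist(\vx,\vx'):=\min_{\theta\in[0,2\pi]}\|\vx-e^{\mathrm{i}\theta}\vx'\|_2 .$$
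Recall that $\sigma_k(\vx)_2\le\|\vx\|_1/\sqrt k$. For $\vv\in\CC^d$ we also use the normalized norms $\|\vv\|_{L^r}:=d^{-1/r}\|\vv\|_r$. Matrix norms without a subscript are spectral norms. A \emph{circle} in $\CC$ may have radius zero, in which case we call it a \emph{point}, and $|z-\Gamma|$ is the distance from $z\in\CC$ to a circle $\Gamma$. Running times count real arithmetic operations, with the usual cubic cost for a singular value decomposition.

\subsection{Compressive Sensing}

\begin{Def}[{\cite[Definition 4.21]{FR}}]
A matrix $\cC\in\CC^{m\times N}$ has the $\ell_2$-robust null space property of order $s$, with constants $0<\rho<1$ and $\tau>0$, if
$\|\vh_S\|_2\le\rho s^{-1/2}\|\vh_{S^c}\|_1+\tau\|\cC\vh\|_2$
whenever $\vh\in\CC^N$ and $|S|\le s$.
\end{Def}

This is the hypothesis of the compressive sensing theorem used in \cite{IVW}.\footnote{The arXiv version of \cite{IVW} prints the $\ell_1$ form of the definition. The result it quotes, \cite[Theorem 4.22]{FR}, assumes the form given here.} After replacing $\tau$ by $\max\{\tau,2\}$, it implies that for all $\vh$ and $|S|\le s$,
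\begin{equation}
\|\vh_S\|_1\le\rho\|\vh_{S^c}\|_1+\tau\sqrt s\,\|\cC\vh\|_2,
\qquad
\|\vh\|_2\le\tau\left(\frac{\|\vh\|_1}{\sqrt s}+\|\cC\vh\|_2\right).
\label{equ:nsp}
\end{equation}
These two inequalities suffice for recovery without knowledge of the noise level (cf.\ \cite{PJ}).

\begin{lem}
Suppose that $\cC$ satisfies \eqref{equ:nsp} with $\rho<1$, and let $\Delta_\cC(\vv)$ minimize $\|\vz\|_1+2\tau\sqrt s\,\|\cC\vz-\vv\|_2$ over $\vz\in\CC^N$. Then there is $C=C(\rho,\tau)$ such that, for all $\vx$ and $\vv$,
$$\|\Delta_\cC(\vv)-\vx\|_2\le C\left(\frac{\sigma_s(\vx)_1}{\sqrt s}+\|\cC\vx-\vv\|_2\right).$$
\label{lem:CS}
\end{lem}

\begin{proof}
Let $\vh=\Delta_\cC(\vv)-\vx$ and $\eta=\|\cC\vx-\vv\|_2$, and let $S$ index the $s$ largest entries of $\vx$. The triangle inequality and minimality give
$$\|\vh_{S^c}\|_1-\|\vh_S\|_1-2\sigma_s(\vx)_1\le\|\vx+\vh\|_1-\|\vx\|_1\le2\tau\sqrt s\,(2\eta-\|\cC\vh\|_2).$$
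By the first part of \eqref{equ:nsp}, $(1-\rho)\|\vh_{S^c}\|_1+\tau\sqrt s\|\cC\vh\|_2\le2\sigma_s(\vx)_1+4\tau\sqrt s\,\eta$. This bounds $\|\vh_{S^c}\|_1$ and $\|\cC\vh\|_2$, and hence $\|\vh_S\|_1$. Now apply the second part of \eqref{equ:nsp}.
\end{proof}

Part (a) of the next theorem follows from Theorems 6.13 and 9.2 of \cite{FR}. Part (b) is Theorem 13.11 there, and goes back to \cite{BGIKS}.

\begin{thm}
\label{thm:CS}
{\rm (a)} There are absolute constants $C,c>0$ such that, if $q\ge Cs\log(eN/s)$, a $q\times N$ matrix with independent uniform entries $\pm q^{-1/2}$ has the $\ell_2$-robust null space property of order $s$, with absolute constants $\rho,\tau$, with probability at least $1-2e^{-cq}$.

{\rm (b)} Let $\mathcal{E}$ be a $0/1$ matrix with $q$ ones in each column, in which any $j\le2s$ columns together meet at least $7qj/8$ rows. Then $\|\vh_S\|_1\le\frac12\|\vh_{S^c}\|_1+\frac2q\|\mathcal{E}\vh\|_1$ for all $\vh\in\CC^N$ and $|S|\le s$.
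\end{thm}

\subsection{Phase Retrieval}

The result that we improve is Theorem 3 of \cite{IVW}.

\begin{thm}
Let $\cC\in\CC^{m\times N}$ have the $\ell_2$-robust null space property of order $s$, and let $\cP\in\CC^{\tilde m\times m}$ have independent standard complex Gaussian entries, where $\tilde m\ge Em$. With probability $1-\cO(e^{-B\tilde m})$, PhaseLift followed by $\ell_1$-minimization maps $|\cP\cC\vx|^2+\vn$, for every $\vx$, to a vector $\hat\vx$ with
$$\dist(\hat\vx,\vx)\le C\,\frac{\sigma_s(\vx)_1}{\sqrt s}+D\,\frac{\|\vn\|_1}{\tilde m\|\cC\vx\|_2}.$$
Here $B,E$ are absolute constants, and $C,D$ depend only on $\rho,\tau$.
\label{thm:IVW}
\end{thm}

We also need the lower bound of \cite{HMW}: if the magnitudes of $q$ linear functionals determine every vector in $\CC^s$ up to phase, then $q\ge4s-\cO(\log 2s)$.

\subsection{Gaussian Matrices and Expanders}

Write $\mathcal{CN}(0,\varsigma^2)$ for the circular complex Gaussian law of variance $\varsigma^2$. Fix an absolute constant $C_0\ge1$ such that a $q\times d$ matrix with independent $\mathcal{CN}(0,1)$ entries has norm at most $C_0\sqrt{\max\{q,d\}}$ with probability at least $1-e^{-d}$. If $Z\sim\mathcal{CN}(0,\varsigma^2)$ and $\Gamma$ is any circle, then
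\begin{equation}
\mathbb{P}(|Z-\Gamma|\le r)\le 4r/\varsigma,\qquad\text{and}\qquad \mathbb{P}(|Z-\Gamma|\le r)\le(r/\varsigma)^2\ \text{ if $\Gamma$ is a point}.
\label{equ:smallball}
\end{equation}
The second bound is immediate. For the first, a circle has length at most $2\pi\varrho$ inside any disc of radius $\varrho$. Integrating over the level sets of the density of $Z$ shows that the integral of this density along any circle is at most $\sqrt\pi/\varsigma$.

For $G\in\CC^{q\times d}$ define $\cK_G\vv:=(\vv,G\vv)\in\CC^{d+q}$. We use the following form of Kashin's theorem \cite{Kashin}, with Szarek's volume argument \cite{Szarek}.

\begin{lem}
For $\alpha\in(0,1)$ there is $c_\alpha\in(0,1)$ such that the following holds. If $\alpha d\le q\le d$ and $G\in\CC^{q\times d}$ has independent $\mathcal{CN}(0,1/d)$ entries, then with probability at least $1-2e^{-d}$,
$$c_\alpha\|\vv\|_{L^2}\le\|\cK_G\vv\|_{L^1}\le\|\cK_G\vv\|_{L^2}\le2C_0\|\vv\|_{L^2}\qquad\text{for all }\vv\in\CC^d.$$
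\label{lem:Kashin}
\end{lem}

\begin{proof}
The upper bound holds when $\|G\|\le C_0$. The $L^1$ unit ball of $\CC^d$ has at most $2^d$ times the volume of the $L^2$ unit ball. Hence $\{\vv:\|\vv\|_{L^2}=1,\ \|\vv\|_{L^1}\le2c\}$ contains a $c$-net, for the $L^2$ norm, of size at most $50^d$. If $\|G\|\le C_0$ and the lower bound fails with constant $c$, then some net point $\vv'$ has $\|G\vv'\|_{L^1}\le3C_0c/\alpha$. The entries of $G\vv'$ are independent $\mathcal{CN}(0,1)$ variables $Z$, and $\mathbb{E}e^{-|Z|/r}\le2r^2$, so $\mathbb{P}(\|G\vv'\|_{L^1}\le r)\le(2er^2)^q$. A union bound finishes the proof when $c$ is small.
\end{proof}

Finally, for every even $T\ge4$ and all large $K$, one can construct in polynomial time a $T$-regular bipartite graph with $K$ vertices on each side and second singular value at most $3\sqrt T$ (take the double cover of a graph from \cite{Alon}). We call it a \emph{$T$-expander}. For vectors $F_{u'}$ and $F'_u$ in a Euclidean space, indexed by the left and right vertices, the spectral bound gives
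\begin{equation}
\Bigg|\frac1T\sum_{\text{edges }(u',u)}\langle F_{u'},F'_u\rangle-\frac1K\Big\langle\sum_{u'}F_{u'},\sum_uF'_u\Big\rangle\Bigg|\le\frac3{\sqrt T}\Big(\sum_{u'}\|F_{u'}\|_2^2\sum_u\|F'_u\|_2^2\Big)^{1/2}.
\label{equ:mixing}
\end{equation}
Taking indicator functions shows that, for any set $\mathcal{B}$ of at least $\delta K$ right vertices,
\begin{equation}
\#\{\text{left vertices with no neighbor in }\mathcal{B}\}\le\frac{9K}{T\delta}.
\label{equ:hitting}
\end{equation}

\section{A Two-Stage Technique with a Sparse Intermediate Vector}
\label{sec:Method}

Fix $\gamma\in[0,1/2)$. We measure the noise by
$$\nu:=\frac{\sigma_t(\vn)_1}{\tilde m},\qquad t:=\lfloor\gamma\tilde m\rfloor .$$
Thus $\nu\le\|\vn\|_1/\tilde m$, and the $t$ largest entries of $\vn$ do not contribute. Put $\phi(\nu,r):=\nu/\max\{r,\sqrt\nu\}$, with $0/0:=0$. None of our decoders needs to know $\nu$.

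The following proposition lists what we require of the phase retrieval matrix. It is proved in Section~\ref{sec:Construction}.

\begin{prop}
For each $\varepsilon\in(0,1)$ there are $c\in(0,1)$ and $m_0$ such that the following holds. If $m\ge m_0$ and $\varepsilon m\le\tilde m\le m$, one can sample in polynomial time a matrix $\cP\in\CC^{\tilde m\times m}$, with rows $\vp_i$, that has these properties with probability $1-\cO(e^{-cm})$.
\begin{enumerate}
\item[(P1)] $\|\cP\|\le\sqrt{\tilde m}$.
\item[(P2)] For all $\vy,\vy'\in\CC^m$, all but at most $2\|\vy\|_0+2\|\vy'\|_0+\varepsilon m$ rows satisfy
$$\big||\vp_i\vy|^2-|\vp_i\vy'|^2\big|\ge c\,\dist(\vy,\vy')\max\{\|\vy\|_2,\|\vy'\|_2\}.$$
\item[(P3)] Given any $\va\in\CC^m$ and circles $\Gamma_1,\dots,\Gamma_{\tilde m}$, one can compute in time $\cO(m^3)$ a list of $\cO(1)$ vectors with the following property. If $\|\vh\|_2\le1$, and $|\vp_i\vh-\Gamma_i|\le c$ for at least $2\|\vh-\va\|_0+\varepsilon m$ rows, then some listed vector is within $\ell_2$-distance $1/2$ of $\vh$.
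\end{enumerate}
The implied constants depend only on $\varepsilon$.
\label{Prop}
\end{prop}

The first stage uses (P3) to generate more accurate candidates, and (P2) to choose among them.

\begin{thm}
Let $\epsilon\in(0,1)$. There are $m_0,B,D>0$, depending only on $\gamma$ and $\epsilon$, such that the following holds. Suppose that $m\ge m_0$, $k\le m$ and
$$(1-2\gamma)\tilde m\ge4k+\epsilon m .$$
Then there are a random matrix $\cP\in\CC^{\tilde m\times m}$ and a decoder $\Phi_\cP$ such that, with probability $1-\cO(e^{-B\max\{m,\tilde m\}})$, we have $\|\cP\|\le\sqrt{\tilde m}$ and
\begin{equation}
\dist\big(\Phi_\cP(|\cP\vy|^2+\vn),\vy\big)\le D\big(\sigma_k(\vy)_2+\phi(\nu,\|\vy\|_2)\big)+2^{-J}\|\vy\|_2
\label{equ:PRerror}
\end{equation}
for all $\vy\in\CC^m$ and $\vn\in\RR^{\tilde m}$. Here $J\ge1$ is any requested precision, and the decoder takes time $\cO(J(m+\tilde m)^3)$.
\label{thm:PR}
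\end{thm}

\begin{proof}
We may assume $\tilde m\le m$. Indeed, the hypothesis and $k\le m$ give $(1-2\gamma)\tilde m\ge4k+\frac{\epsilon(1-2\gamma)}{4+\epsilon}\tilde m$, so if $\tilde m>m$ we can pad $\vy$ with zeros to length $\tilde m$ and decrease $\epsilon$. Take $\cP$ and $c$ from Proposition~\ref{Prop} with $\varepsilon=\epsilon/3$. Put $c_1=c\varepsilon$, $\vb=|\cP\vy|^2+\vn$, and
$$\res(\vv):=\sigma_t\big(\vb-|\cP\vv|^2\big)_1/\tilde m .$$
Then $\res(\vy)=\nu$. By (P1) and the Cauchy--Schwarz inequality,
\begin{equation}
\res(\vv)\le\nu+\dist(\vv,\vy)\,(\|\vv\|_2+\|\vy\|_2).
\label{equ:resupper}
\end{equation}

\emph{Reduction to sparse vectors.} Let $\vy_0$ be a best $k$-term approximation of $\vy$, and let $\sigma=\sigma_k(\vy)_2$. Regarded as data for $\vy_0$, the vector $\vb$ has noise level $\nu_0:=\res(\vy_0)\le\nu+2\sigma\|\vy\|_2$. If $\|\vy_0\|_2\ge\|\vy\|_2/2$, the subadditivity of $\phi(\cdot,r)$ gives $\phi(\nu_0,\|\vy_0\|_2)\le2\phi(\nu,\|\vy\|_2)+4\sigma$. Otherwise $\|\vy\|_2\le2\sigma$, and
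$$\phi(\nu_0,\|\vy_0\|_2)\le\sqrt\nu+2\sigma\le\phi(\nu,\|\vy\|_2)+4\sigma .$$
It therefore suffices to prove \eqref{equ:PRerror} when $\vy$ is $k$-sparse, as we now assume.

For $k$-sparse $\vv$, discard the at most $2t$ rows ignored by $\res(\vv)$ or $\res(\vy)$, and the exceptional rows in (P2). At least $\varepsilon m\ge\varepsilon\tilde m$ rows remain, so
\begin{equation}
\res(\vv)+\nu\ge c_1\dist(\vv,\vy)\max\{\|\vv\|_2,\|\vy\|_2\}.
\label{equ:reslower}
\end{equation}

\emph{The decoder.} Let $\Gamma_i$ be the circle about $0$ of radius $\sqrt{\max\{b_i,0\}}$, and fix a power of two $\vartheta\le c_1/24$. Given $\vv$ and $r>0$, apply (P3) to $\va=-\vv/r$ and the circles $(\Gamma_i-\vp_i\vv)/r$, and map each output $\vh$ to $\vv+r\vh$. Repeat from each resulting vector with $r/2$ in place of $r$, and so on, for $\log_2(1/\vartheta)$ levels. This gives a list $\cL(\vv,r)$ of size $\cO(1)$. It contains a vector within $\vartheta r$ of each $k$-sparse $\vy'$ such that
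\begin{equation}
\|\vy'-\vv\|_2\le r\qquad\text{and}\qquad|\vp_i\vy'-\Gamma_i|\le c\vartheta r\ \text{ for at least }2k+\varepsilon m\text{ rows}.
\label{equ:listcond}
\end{equation}
Set $\vv_0=0$ and $r_j=2^{-j}\sqrt{2\res(0)/c_1}$. Let $\vv_{j+1}$ minimize $\res$ among $\vv_j$ and the best $k$-term approximations of the members of $\cL(\vv_j,r_j)$. Return $\vv_{J'}$, where $J'=J+\lceil\log_2(2/\sqrt{c_1})\rceil$. If $r_0=0$, return $0$.

\emph{Analysis.} Put $C_1=1/(cc_1\vartheta)$. Suppose first that $\nu\ge\|\vy\|_2^2/C_1$. The output has residual at most $\res(0)\le\nu+\|\vy\|_2^2$. By \eqref{equ:reslower} its distance from $\vy$ is $\cO(\sqrt\nu)$, which is $\cO(\phi(\nu,\|\vy\|_2))$ in this case.

Now suppose that $\nu<\|\vy\|_2^2/C_1$, and put $E=\nu/\|\vy\|_2=\phi(\nu,\|\vy\|_2)$. Applying \eqref{equ:resupper} and \eqref{equ:reslower} to $\vv=0$ gives $\|\vy\|_2\le r_0\le2\|\vy\|_2/\sqrt{c_1}$. The same inequalities show, for $k$-sparse $\vv'$, that
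\begin{equation}
\res(\vv')\le\res(\vv)\ \text{ and }\ \dist(\vv,\vy)\le\|\vy\|_2\quad\Longrightarrow\quad\dist(\vv',\vy)\le\frac{2E+3\dist(\vv,\vy)}{c_1}.
\label{equ:compare}
\end{equation}
All but $t+\varepsilon m$ rows have $|n_i|\le\nu/\varepsilon$. By (P2) with $\vy'=0$, all but $2k+\varepsilon m$ rows have $|\vp_i\vy|\ge c\|\vy\|_2$. At least $2k+\varepsilon m$ rows have both properties, and on them $|\vp_i\vy-\Gamma_i|\le|n_i|/|\vp_i\vy|\le E/c_1$.

Assume that $\dist(\vv_j,\vy)\le r_j$ and $r_j\ge C_1E$. Then some $\vy'=e^{\mathrm{i}\theta}\vy$ satisfies \eqref{equ:listcond} for $(\vv_j,r_j)$. Passing to a best $k$-term approximation at most doubles the distance to $\vy'$, so some candidate for $\vv_{j+1}$ is within $2\vartheta r_j\le\|\vy\|_2$ of $\vy'$. By \eqref{equ:compare},
$$\dist(\vv_{j+1},\vy)\le(2E+6\vartheta r_j)/c_1\le r_{j+1}.$$
By induction, either $\dist(\vv_{J'},\vy)\le r_{J'}\le2^{-J}\|\vy\|_2$, or some $j<J'$ has $\dist(\vv_j,\vy)\le r_j<C_1E\le\|\vy\|_2$. In the latter case \eqref{equ:compare} gives $\dist(\vv_{J'},\vy)=\cO(E)$, since the residuals do not increase.
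\end{proof}

Taking $k=m$ and applying Lemma~\ref{lem:CS} already strengthens Theorem~\ref{thm:IVW} for every matrix $\cC$ that it covers.

\begin{cor}
Let $\cC\in\CC^{m\times N}$ have the $\ell_2$-robust null space property of order $s$, let $m\ge m_0(\gamma,\epsilon)$, and let $\tilde m\ge(4+\epsilon)m/(1-2\gamma)$. Take $\cP$ from Theorem~\ref{thm:PR} with $k=m$. With probability $1-\cO(e^{-B\tilde m})$, for all $\vx$ and $\vn$,
$$\dist\big(\Delta_\cC(\Phi_\cP(|\cP\cC\vx|^2+\vn)),\vx\big)\le C\left(\frac{\sigma_s(\vx)_1}{\sqrt s}+\phi(\nu,\|\cC\vx\|_2)+2^{-J}\|\cC\vx\|_2\right),$$
where $C$ depends only on $\gamma,\epsilon,\rho,\tau$.
\end{cor}

Our main result comes from choosing $\cC$ so that $k$ can be much smaller than $m$.

\begin{thm}
Let $\gamma\in[0,1/2)$ and $\epsilon\in(0,1)$. There are $N_0,B,C,D>0$, depending only on $\gamma$ and $\epsilon$, such that the following holds. Suppose that $N\ge N_0$, $1\le s\le N$ and
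$$\tilde m\ge\frac{4s}{1-2\gamma}+\epsilon\,s\log(eN/s).$$
Then one can sample in polynomial time a matrix $\mathcal{A}=\cP\cC\in\CC^{\tilde m\times N}$, where $\cC$ has unit columns, with the following properties with probability $1-\cO(N^{-B})$. We have $\|\cP\|\le\sqrt{\tilde m}$. For all $\vx\in\CC^N$, $\vn\in\RR^{\tilde m}$ and $J\ge1$, a decoder given $\vb=|\mathcal{A}\vx|^2+\vn$ computes, in time polynomial in $N$, $\tilde m$ and $J$, a vector $\hat\vx$ with
\begin{equation}
\dist(\hat\vx,\vx)\le C\,\frac{\sigma_s(\vx)_1}{\sqrt s}+D\,\frac{\nu}{\max\{\|\vx\|_2,\|\cC\vx\|_2,\sqrt\nu\}}+2^{-J}\|\vx\|_2,
\label{equ:main}
\end{equation}
where $\nu=\sigma_{\lfloor\gamma\tilde m\rfloor}(\vn)_1/\tilde m$. The degree of the polynomial is an absolute constant.
\label{thm:main}
\end{thm}

The columns of $\mathcal{A}$ have norm at most $\sqrt{\tilde m}$, which is the scale of a standard Gaussian matrix. Thus the noise term has not been reduced by amplifying the measurements. The last term in \eqref{equ:main} records only the numerical precision.

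\begin{proof}
Put $\lambda=\log(eN/s)$ and $\eta=\epsilon(1-2\gamma)/208$, so that $(1-2\gamma)\tilde m\ge4s+208\eta s\lambda$. Note that $\lambda\ge1$ and $s\lambda\ge\log N$.

\emph{Case 1: $\lambda<2/\eta$.} Let $\cC$ be the identity, $\epsilon'=\eta e^{-2/\eta}$, and $k=\min\{N,s+\lceil\epsilon'N\rceil\}$. For large $N$ we have $1\le\epsilon'N\le\eta s$. Therefore
$$4k+\epsilon'N\le4s+9\eta s\le(1-2\gamma)\tilde m,\qquad\sigma_k(\vx)_2\le\frac{\sigma_s(\vx)_1}{\sqrt{\epsilon'N}}\le\frac{\sigma_s(\vx)_1}{\sqrt{\epsilon's}} .$$
Theorem~\ref{thm:PR}, with $m=N$ and $\epsilon'$ in place of $\epsilon$, gives \eqref{equ:main}.

\emph{Case 2: $\lambda\ge2/\eta$.} Let $p=\lceil\eta\lambda\rceil$ and $R=2^9\lceil e^{2/\eta}\rceil$, so that $2\le p\le2\eta\lambda$. Let $\mathcal{E}$ have $N$ columns and $8p$ groups of $Rs$ rows. Independently in each column and each group, place a single one in a uniformly random row.

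Expose the ones in $j\le2s$ given columns one at a time. Each falls in an already occupied row with conditional probability at most $j/(Rs)$. The hypothesis of Theorem~\ref{thm:CS}(b), with $q=8p$, fails for these columns only if this happens more than $pj$ times. Since $(R/2^9)^p\ge(eN/s)^2$ and $p\ge2$, the total failure probability is at most
$$\sum_{j\le\min\{2s,N\}}\left[\frac{eN}{j}\left(\frac{2^8j}{Rs}\right)^p\right]^j\le\sum_{j\le N}\left(\frac{j}{4eN}\right)^j\le\frac1N .$$
Let $\mathcal{R}$ have $8ps$ rows and independent uniform entries $\pm(8ps)^{-1/2}$, and set
$$\cC:=\frac1{\sqrt2}\begin{pmatrix}\mathcal{E}/\sqrt{8p}\\ \mathcal{R}\end{pmatrix},\qquad m=8(R+1)ps .$$
Theorem~\ref{thm:CS}(b) and the Cauchy--Schwarz inequality give the first part of \eqref{equ:nsp}, with $\rho=1/2$ and $\tau=\sqrt{8R}$. For the second part let $s_0=\lfloor\eta's\rfloor$, where $\eta'>0$ is small in terms of $\eta$. If $s_0=0$, it follows from $\|\vh\|_2\le\|\vh\|_1$ and $s<1/\eta'$. If $s_0\ge1$, then $s_0\ge\eta's/2$ and $s_0\log(eN/s_0)\le\eta'\log(e/\eta')s\lambda$, so it follows from Theorem~\ref{thm:CS}(a), applied to $\mathcal{R}$ with order $s_0$. Hence, with probability $1-\cO(N^{-B})$, \eqref{equ:nsp} holds with $\tau$ depending only on $\eta$.

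Let $S$ index the $s$ largest entries of $\vx$. Delete from $\cC\vx$ the $8ps$ entries belonging to $\mathcal{R}$ and the at most $8ps$ entries of the upper block that are met by columns in $S$. What remains has $\ell_1$-norm at most $\sqrt{8p}\,\sigma_s(\vx)_1$. Deleting its $8ps$ largest entries shows that
$$\sigma_k(\cC\vx)_2\le\sigma_s(\vx)_1/\sqrt s\qquad\text{for }k=24ps .$$
With $\epsilon'=1/(R+1)$ we have $4k+\epsilon'm=104ps\le(1-2\gamma)\tilde m$ and $m\ge\eta\log N$. Thus Theorem~\ref{thm:PR} applies to $\vy=\cC\vx$. By Lemma~\ref{lem:CS}, applied to a suitable $e^{\mathrm{i}\theta}\vx$, the vector $\hat\vx=\Delta_\cC(\Phi_\cP(\vb))$ has error
$$\cO\big(\sigma+\phi(\nu,\|\cC\vx\|_2)+2^{-J}\|\cC\vx\|_2\big),\qquad\sigma:=\sigma_s(\vx)_1/\sqrt s .$$
Lemma~\ref{lem:CS} with $\vv=0$ gives $\|\vx\|_2=\cO(\sigma+\|\cC\vx\|_2)$. So either $\|\vx\|_2=\cO(\|\cC\vx\|_2)$, or $\|\vx\|_2=\cO(\sigma)$ and $\sqrt\nu\le\phi(\nu,\|\vx\|_2)+\cO(\sigma)$. In both cases $\phi(\nu,\|\cC\vx\|_2)=\cO(\phi(\nu,\|\vx\|_2)+\sigma)$, which gives the noise term in \eqref{equ:main}.

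Finally, $\|\cC\vx\|_2\le\sqrt N\|\vx\|_2$, so it suffices to increase $J$ by $\cO(\log N)$. The second-order cone program defining $\Delta_\cC$ can be solved to this precision in polynomial time. An additive error in its objective enters the proof of Lemma~\ref{lem:CS} in the same way as $\sigma_s(\vx)_1$.
\end{proof}

Standard arguments show that both terms in \eqref{equ:count} are needed.

\begin{prop}
Suppose that some $\mathcal{A}\in\CC^{\tilde m\times N}$ and some decoder satisfy $\dist(\hat\vx,\vx)\le C\sigma_s(\vx)_1/\sqrt s$ for all $\vx$ and all $\vn$ with $\|\vn\|_0\le\lfloor\gamma\tilde m\rfloor$. Then
$$(1-2\gamma)\tilde m\ge4s-\cO(\log2s)\qquad\text{and}\qquad\tilde m\ge c(C)\,s\log(eN/s),$$
where $c(C)>0$ depends only on $C$.
\end{prop}

\begin{proof}
If two $s$-sparse vectors have the same first $\tilde m-2t$ magnitudes, then $t$ outliers for each produce the same data. Those rows must therefore determine every vector with a given support of size $s$, and the first bound follows from \cite{HMW}.

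Let $\vh\in\ker\mathcal{A}$, and let $S$ index its $s$ largest entries. The vectors $\vh_S$ and $-\vh_{S^c}$ have the same measurements, so $\|\vh\|_2=\dist(\vh_S,-\vh_{S^c})\le C\sigma_{2s}(\vh)_1/\sqrt s$. Hence $\|\vh\|_1\le(1+\sqrt2\,C)\sigma_{2s}(\vh)_1$ on $\ker\mathcal{A}$. This null space condition implies $\ell_1$-instance optimality of order $s$, which forces the second bound \cite[\S11.1]{FR}.
\end{proof}

\section{Construction of the Phase Retrieval Matrix}
\label{sec:Construction}

We now prove Proposition~\ref{Prop}. It suffices to construct a matrix $\cP_0$ with $\|\cP_0\|\le C_2$, for some $C_2=C_2(\varepsilon)$, that satisfies (P2) and (P3) when norms and distances in $\CC^m$ are measured in $L^2$. Since $\varepsilon m\le\tilde m\le m$, the matrix $\cP=\sqrt{\tilde m}\,\cP_0/C_2$ then has (P1)--(P3) with a smaller $c$. In this section $\vp_i$ denotes a row of $\cP_0$.

\subsection{Decoding One Block}

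Give a point \emph{weight} $2$, and any other circle weight $1$. Let $G\in\CC^{q\times d}$, and partition the $d+q$ coordinates of $\cK_G\vv=(\vv,G\vv)$ into $T'$ fixed groups. An \emph{$\ell$-instance} is an array of circles $\Gamma_{i,j}$, with $i\le d+q$ and $j\le\ell$, in which $\Gamma_{i,j}$ is a point for $i\le d$. Given $\alpha,\zeta>0$, we say that $\vv$ \emph{fits} the instance if $\|\vv\|_{L^2}\le1$ and there is a selection $j(i)$, constant on each group, for which the circles $\Gamma_{i,j(i)}$ satisfying
$$|(\cK_G\vv)_i-\Gamma_{i,j(i)}|\le\zeta$$
have total weight at least $(2+\alpha)d$.

The next proof passes to linearly independent candidates, as in the Zyablov--Pinsker argument for random linear codes \cite{ZP}. It is essential that the list size depends on neither $d$ nor $T'$.

\begin{lem}
For $T\ge1$ and $\alpha,\kappa\in(0,1)$ there is $\zeta=\zeta(T,\alpha,\kappa)\in(0,1)$, and for each $\ell$ there is $L=L(T,\alpha,\kappa,\ell)$, such that the following holds. Let $d\ge T'\log\ell$ and $q\le Td$, and let $G$ have independent $\mathcal{CN}(0,1/d)$ entries. There is a finite search that returns at most $L$ vectors for each $\ell$-instance. With probability at least $1-2e^{-d}$, the matrix $G$ is \emph{regular}, meaning that $\|G\|\le C_0\sqrt T$ and that, for every $\ell$-instance, each fitting vector is within $L^2$-distance $\kappa$ of a returned vector.
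\label{lem:local}
\end{lem}

\begin{proof}
The norm bound fails with probability at most $e^{-d}$. Put $H_0=\sqrt{8(1+C_0^2T)/\alpha}$. When the norm bound holds, for each $\vv$ at most $\alpha d/8$ entries of $\cK_G\vv$ exceed $H_0\|\vv\|_{L^2}$ in modulus. Below, $C$ denotes constants that depend only on $T,\alpha,\kappa$, and we take $\zeta\le\kappa/6$.

Divide the disc $\{|z|\le H_0+1\}$ into finitely many cells of diameter at most $\zeta$. Call two circles equivalent if they have the same weight and meet the same cells, and let $\mathcal{F}$ be a finite set of representatives. The search first replaces each circle by its representative. Let $\mathcal{N}$ be the set of points of $\zeta(\mathbb{Z}+\mathrm{i}\mathbb{Z})^d$ in the $L^2$ unit ball. Call $\vv'\in\mathcal{N}$ a \emph{candidate} if it fits the new instance with tolerance $(2H_0+2)\zeta$ in place of $\zeta$, and with required weight $(2+\alpha/2)d$.

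If $\vv$ fits the original instance, round its real and imaginary parts toward zero to get $\vv'\in\mathcal{N}$ with $\|\vv-\vv'\|_{L^2}\le2\zeta$. Discard the coordinates where $|(\cK_G\vv)_i|>H_0$ or $|(\cK_G(\vv-\vv'))_i|>2H_0\zeta$. This loses weight at most $\alpha d/2$, so $\vv'$ is a candidate.

The search greedily picks candidates $\vv^1,\vv^2,\dots$, each at $L^2$-distance more than $\kappa/3$ from the span of the preceding ones. It stops when none is left or when $L_0$ have been picked. It returns a $\kappa/3$-net of the unit ball of their span, of size at most $L:=\lceil7/\kappa\rceil^{2L_0}$. This has the required property if fewer than $L_0$ candidates are picked.

We bound the probability that $L_0$ are picked for some instance. There are at most $|\mathcal{F}|^{(T+1)d\ell}$ instances made of representatives. Fix one. For each $l\le L_0$ there are at most $\ell^{T'}\le e^d$ selections for $\vv^l$, and at most $2^{(T+1)d}$ choices of its set $I_l$ of satisfied coordinates. Let $s_l=|I_l\cap\{1,\dots,d\}|$. Each of these $s_l$ coordinates of $\vv^l$ has at most $C$ possible values. Since $\|\vv^l\|_2^2\le d$, the number of possibilities for the other coordinates is at most
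$$e^d\Big(\sum_{j\in\mathbb{Z}}e^{-\zeta^2j^2}\Big)^{2(d-s_l)}\le e^d(3/\zeta)^{2(d-s_l)} .$$
Thus there are at most $C^d\zeta^{-2(d-s_l)}$ choices of $\vv^l$.

Fix all these choices. The rows $\vg_i$ of $G$ are independent. Given $\vg_i\vv^1,\dots,\vg_i\vv^{l-1}$, the variable $\vg_i\vv^l$ is a translated circular Gaussian of variance at least $\kappa^2/9$. By \eqref{equ:smallball}, the conditional probability that $G\vv^l$ meets its constraints is at most $C^d\zeta^{(2+\alpha/2)d-2s_l}$. Summing over all choices gives the bound
$$|\mathcal{F}|^{(T+1)d\ell}\,\big(C\zeta^{\alpha/2}\big)^{dL_0}.$$
Choose $\zeta$ so that $C\zeta^{\alpha/2}\le1/e$, and then choose $L_0\ge(T+1)\ell\log|\mathcal{F}|+1$. The bound is then at most $e^{-d}$.
\end{proof}

\subsection{The Measurements}

We choose constants in the following order. All of them depend only on $\varepsilon$.
\begin{enumerate}
\item Let $\alpha\le\varepsilon/20$ be the reciprocal of an integer. Put $c_U=c_\alpha^2$ and $C_U=4C_0^2$, and define $\xi$ by $(37+2C_U^2)\sqrt\xi=c_U/2$. Put
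$$\beta'=2C_0/\sqrt\xi,\qquad\kappa'=\xi/(2C_0\beta'),\qquad\zeta'=\zeta(1,\alpha,\kappa'),\qquad\delta=\alpha\xi\zeta'/8 .$$
\item Let $T\ge9/(\alpha\delta)$ be even, and large enough in terms of $\alpha$ for Lemma~\ref{lem:planes} below.
\item Put $\zeta=\zeta(T,\alpha,1/2)$, $L=L(T,\alpha,1/2,1)$, $H=C_0\sqrt{T/\alpha}$ and $\beta=C_U\sqrt{T/\alpha}$. Choose positive integers $Q,W,\Lambda,R$ with
$$TH2^{-Q}\le\zeta/2,\qquad W\ge T^2Q/\alpha,\qquad\beta2^{-\Lambda}\le\delta,\qquad R>T(\Lambda+W)/\alpha .$$
Let $\ell_0=1$, $\ell_{j+1}=\ell_j+RL\ell_j^{T^2}$, and $\ell=\ell_R$.
\item Put $\ell_*=\max\{\ell,L(1,\alpha,\kappa',\ell)\}$. Let $T'$ be even, with $3/\sqrt{T'}\le\xi^2/(2\ell_*^2)$.
\item Let $d'$ be a sufficiently large multiple of $T'/\alpha$, and put $d=(1+\alpha)d'$.
\end{enumerate}
For large $m$, put $K=\lceil(1+\alpha)m/d'\rceil$ and $M=Kd$. Then $m\le M\le(1+3\alpha)m$.

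\emph{The encoding.} We first add a little redundancy, following the pattern of the Alon--Edmonds--Luby code \cite{AEL}. Draw $\cK_0:\CC^m\to\CC^{Kd'}$ as in Lemma~\ref{lem:Kashin}, and condition on the conclusion of that lemma. Split the coordinates of $\CC^d$ into $T'$ equal groups. Fix one map $\cK_1=\cK_G:\CC^{d'}\to\CC^d$ that satisfies Lemma~\ref{lem:Kashin} and whose matrix $G$ is regular for the parameters $(1,\alpha,\kappa',\ell)$. Such a map exists for large $d'$, and has constant size.

Given $\vh\in\CC^m$, cut $\cK_0\vh$ into pieces $\vf_{u'}\in\CC^{d'}$, one for each left vertex $u'$ of a $T'$-expander. Send the $T'$ groups of $\cK_1\vf_{u'}$ along the $T'$ edges at $u'$. Each right vertex $u$ collects a \emph{block} $\vz_u\in\CC^d$. Write $U\vh=\vz=(\vz_u)_u\in\CC^M$. Every entry of $\vh$ appears unchanged among the entries of $U\vh$. Two applications of Lemma~\ref{lem:Kashin} give
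\begin{equation}
c_U\|\vh\|_{L^2}\le\|U\vh\|_{L^1}\le\|U\vh\|_{L^2}\le C_U\|\vh\|_{L^2}.
\label{equ:U}
\end{equation}

\emph{The rows.} Take a second graph, a $T$-expander whose right vertices are the blocks. The neighbors of each left vertex form a \emph{tuple} $(u_1,\dots,u_T)$. For each tuple and each $(w_1,\dots,w_T)\in\{0,\dots,W-1\}^T$, create $\lfloor\tilde m/(KW^T)\rfloor$ rows of the form
\begin{equation}
\vp_i\vh=\sum_{j=1}^T2^{-w_j}\,\vg_{i,j}\,(U\vh)_{u_j},
\label{equ:rows}
\end{equation}
where all entries of the row vectors $\vg_{i,j}\in\CC^d$ are independent $\mathcal{CN}(0,1/d)$ variables. Fewer than $KW^T\le\alpha M$ rows are left over. We set them to zero and call them \emph{padding}.

Let $G_u$ be the matrix whose rows are the vectors $\vg_{i,j}$ that act on block $u$. It has at most $T\tilde m/K\le Td$ rows. Call $u$ regular if $G_u$ is regular for the parameters $(T,\alpha,1/2,1)$, with a single group. The $G_u$ are independent. For large $d$, the probability of having more than $\alpha K/T$ irregular blocks is therefore at most
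$$2^K(2e^{-d})^{\alpha K/T}\le e^{-\alpha M/(2T)} .$$
Outside this event, at most $\alpha M$ rows involve an irregular block.

Finally, we \emph{trim} the construction by replacing $G_u$ with zero whenever $\|G_u\|>C_0\sqrt T$. This affects only irregular blocks. The resulting matrix is $\cP_0$. By the Cauchy--Schwarz inequality,
$$\|\cP_0\vh\|_2^2\le T\sum_u\|G_u\vz_u\|_2^2\le C_0^2T^2\|U\vh\|_2^2 ,$$
so $\|\cP_0\|\le C_2:=2C_0TC_U$.

\subsection{Finding Lists for the Blocks}

The following lemma is the main step toward (P3). Its count of ties is a version of the isolation principle of \cite{MVV}.

\begin{lem}
Given $\va$ and $\Gamma_1,\dots,\Gamma_{\tilde m}$, one can compute in time $\cO(m)$ lists $\cL_u\subset\CC^d$ of size at most $\ell$ with the following property. Suppose that $\|\vh\|_{L^2}\le1$ and that
\begin{equation}
|\vp_i\vh-\Gamma_i|\le\zeta2^{-W-R-1}
\label{equ:inlier}
\end{equation}
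for at least $2\|\vh-\va\|_0+\varepsilon m$ rows. Then, for all but at most $\delta K$ blocks $u$, some member of $\cL_u$ is within $L^2$-distance $\delta$ of $(U\vh)_u$.
\label{lem:blocks}
\end{lem}

\begin{proof}
Place the entries of $\va$ in the positions of $\CC^M$ where $U$ copies its input, put zeros elsewhere, and call the resulting blocks $\va_u$.

\emph{The algorithm.} Start with $\cL_u=\{0\}$ and perform $R$ rounds, each of which uses the lists from the preceding round. For a block $u$, at most $T^2$ blocks $v$ share a tuple with $u$, counting $u$ itself. Consider every choice of $\hat\vz_v\in\cL_v$ for these blocks, and every $r=\beta2^{-\lambda}$ with $\lambda\in\{0,\dots,R-1\}$. Form a $1$-instance for $G_u$ as follows. Its first $d$ circles are the points given by the entries of $(\va_u-\hat\vz_u)/r$. The circle for the row $\vg_{i,j}$ of $G_u$ is
\begin{equation}
\frac{2^{w_j}}r\Big(\Gamma_i-\sum_{j'=1}^T2^{-w_{j'}}\vg_{i,j'}\hat\vz_{u_{j'}}\Big).
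\label{equ:localcircle}
\end{equation}
Run the search of Lemma~\ref{lem:local}, and add $\hat\vz_u+r\vv$ to $\cL_u$ for each returned $\vv$. After $j$ rounds the lists have size at most $\ell_j$. The work per block is constant.

\emph{Levels.} Fix $\vh$ as in the statement. Put $\vz=U\vh$ and $k_u=\|\vz_u-\va_u\|_0$. Since $\sum_uk_u\le\|\vh-\va\|_0+3\alpha m$ and $\varepsilon\ge20\alpha$, at least $2\sum_uk_u+8\alpha M$ rows satisfy \eqref{equ:inlier}. Call $u$ \emph{heavy} if $\|\vz_u\|_{L^2}>\beta$. By \eqref{equ:U}, at most $\alpha K/T$ blocks are heavy.

For the analysis only, we follow one member $\hat\vz_u\in\cL_u$ and an integer \emph{level} $\lambda_u$ for each block. Both start at zero, and we maintain
\begin{equation}
\|\vz_u-\hat\vz_u\|_{L^2}\le\beta2^{-\lambda_u}\qquad\text{for every block that is not heavy}.
\label{equ:invariant}
\end{equation}
In a given round, say that $u_j$ \emph{wins} the row \eqref{equ:rows} if
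$$w_j+\lambda_{u_j}+Q\le w_{j'}+\lambda_{u_{j'}}\qquad\text{for all }j'\ne j .$$
Call a row \emph{usable} if it satisfies \eqref{equ:inlier} and lies in none of the following five classes, each of which has at most $\alpha M$ members.
\begin{itemize}
\item Padding rows.
\item Rows involving an irregular block.
\item Rows involving a heavy block.
\item Rows with $|\vg_{i,j}(\vz_{u_j}-\hat\vz_{u_j})|>H\|\vz_{u_j}-\hat\vz_{u_j}\|_{L^2}$ for some $j$. Since $\|G_u\|\le C_0\sqrt T$, each block accounts for at most $C_0^2Td/H^2=\alpha d$ of these.
\item Rows with no winner. In such a row two of the numbers $w_j+\lambda_{u_j}$ differ by less than $Q$. For any tuple and any levels, this occurs for at most a fraction $T^2Q/W\le\alpha$ of the vectors $(w_1,\dots,w_T)$.
\end{itemize}
So in every round at least $2\sum_uk_u+3\alpha M$ rows are usable.

Suppose that $u$ wins at least $2k_u+\alpha d$ usable rows. Then $u$ is regular and not heavy. Put $r=\beta2^{-\lambda_u}$ and $\vv=(\vz_u-\hat\vz_u)/r$, and consider the instance formed from the list members that we are following. The vector $\vv$ lies in the unit ball and agrees with $d-k_u$ of the first $d$ points. If $u=u_j$ wins a usable row $i$, the distance from $\vg_{i,j}\vv$ to the circle \eqref{equ:localcircle} is at most
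$$\frac{2^{w_j+\lambda_u}}{\beta}\,\zeta2^{-W-R-1}+\sum_{j'\ne j}H2^{w_j+\lambda_u-w_{j'}-\lambda_{u_{j'}}}\le\frac\zeta2+TH2^{-Q}\le\zeta .$$
The satisfied circles have weight at least $2(d-k_u)+2k_u+\alpha d=(2+\alpha)d$, so $\vv$ fits. The new list therefore contains a vector within $r/2$ of $\vz_u$. We make it the new $\hat\vz_u$ and \emph{promote} $u$ by adding one to $\lambda_u$. All promotions in a round are simultaneous, and they preserve \eqref{equ:invariant}.

\emph{Progress.} Let $\mathcal{B}$ be the set of blocks whose final level is below $\Lambda$, and suppose that $|\mathcal{B}|\ge\delta K$. By \eqref{equ:hitting}, at most $\alpha M$ rows have a tuple that misses $\mathcal{B}$. In any round, the winner of any other row has level below $\Lambda+W$. Thus blocks of level below $\Lambda+W$ win at least $2\sum_uk_u+2\alpha M$ usable rows. Blocks that are not promoted win at most $2\sum_uk_u+\alpha M$ of these, and no block wins more than $Td$. Hence in each round at least $\alpha K/T$ blocks are promoted from a level below $\Lambda+W$.

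There can be at most $K(\Lambda+W)$ such promotions in total, which contradicts the choice of $R$. Therefore $|\mathcal{B}|<\delta K$. Blocks outside $\mathcal{B}$ have been promoted, so they are not heavy, and \eqref{equ:invariant} bounds their error by $\beta2^{-\Lambda}\le\delta$.
\end{proof}

\subsection{Assembling the Blocks}

We must still choose consistently from the $K$ lists. The next lemma is a stable analogue, over $\CC$, of the list recovery of Alon--Edmonds--Luby codes by Srivastava and Tulsiani \cite{ST}. Its Step 2 is a threshold rank bound of a known kind \cite{BRS,AHRS}, which we prove for completeness.

\begin{lem}
Given lists $\cL_u\subset\CC^d$ of size at most $\ell$, one can compute in time $\cO(m^3)$ a list of $\cO(1)$ vectors with the following property. If $\|\vh\|_{L^2}\le1$, and $(U\vh)_u$ is within $L^2$-distance $\delta$ of $\cL_u$ for all but at most $\delta K$ blocks, then some listed vector is within $L^2$-distance $1/2$ of $\vh$.
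\label{lem:glue}
\end{lem}

\begin{proof}
For vectors of equal length, let $\psi(\vz,\vz')$ be the average of $\min\{1,|z_i-z_i'|\}$ over the coordinates. This is a metric, and it is at most the $L^2$-distance. Pad the lists to size $\ell$. Let $\vz=U\vh$, and choose $\hat\vz$ with $\hat\vz_u\in\cL_u$ for all $u$ and $\psi(\hat\vz,\vz)\le2\delta$. The coordinates of $\CC^M$ lie on the edges of the $T'$-expander, so we may group them by left or by right vertices.

\emph{Step 1: lists at the left vertices.} At a left vertex $u'$, each edge $(u',u)$ has $\ell$ proposed values, namely the restrictions of the members of $\cL_u$ to that edge. After division by $\beta'$ these form an $\ell$-instance for $\cK_1$ that consists of points. Run the search, and apply $\beta'\cK_1$ to its outputs to get a list $\cL'_{u'}\subset\CC^d$.

At most $\xi K$ left vertices have $\|\vf_{u'}\|_{L^2}>\beta'$. At most $2\delta M/\zeta'$ coordinates have $|\hat z_i-z_i|>\zeta'$, so at most $8\delta K/(\alpha\zeta')=\xi K$ left vertices have more than $\alpha d/4$ such coordinates. At every other left vertex $\vf_{u'}/\beta'$ fits, because $2(1-\alpha/4)d\ge(2+\alpha)d'$. There $\cL'_{u'}$ has a member within $2C_0\beta'\kappa'=\xi$ of $\cK_1\vf_{u'}$. So some choice of one member from each left list gives a vector $\check\vz$ with $\psi(\check\vz,\vz)\le3\xi$.

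\emph{Step 2: a matrix with few large singular values.} Pad all lists to size $\ell_*$. For an edge $e=(u',u)$, let $Z_e\in[0,1]^{\ell_*\times\ell_*}$ record the $\psi$-distances between the members of $\cL'_{u'}$ and of $\cL_u$, restricted to $e$. Let $Z$ be the $K\ell_*\times K\ell_*$ matrix whose $(u',u)$ block is the sum of $Z_e/T'$ over the edges from $u'$ to $u$. We claim that the number $r$ of singular values of $Z$ that are at least $\xi$ satisfies $r\le4\ell_*^4/\xi^4$.

Assume $r\ge1$. Let the columns of $X$ and $Y$ be the corresponding left and right singular vectors, and let $X_{u'},Y_u\in\RR^{\ell_*\times r}$ be their row blocks. Put $F_{u'}=X_{u'}^\top X_{u'}/\|X_{u'}\|_F$ and $F'_u=Y_u^\top Y_u/\|Y_u\|_F$, with value zero for a zero block. Then
$$r\xi\le\tr(X^\top ZY)\le\frac{\ell_*}{T'}\sum_{(u',u)}\|X_{u'}Y_u^\top\|_F=\frac{\ell_*}{T'}\sum_{(u',u)}\big(\|X_{u'}\|_F\|Y_u\|_F\big)^{1/2}\langle F_{u'},F'_u\rangle^{1/2},$$
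where the sums run over edges. Since $\sum\|X_{u'}\|_F^2=\sum\|Y_u\|_F^2=r$, the Cauchy--Schwarz inequality and \eqref{equ:mixing} give
$$\left(\frac{r\xi}{\ell_*}\right)^2\le r\left(\frac1K\Big\langle\sum_{u'}F_{u'},\sum_uF'_u\Big\rangle+\frac{3r}{\sqrt{T'}}\right).$$
The matrix $\sum F_{u'}$ is positive semidefinite, with trace $\sum\|X_{u'}\|_F\le\sqrt{Kr}$. Its quadratic form at a unit vector $\vv$ is at most $\sum\|X_{u'}\vv\|_2\le\sqrt K$. Its squared Frobenius norm is therefore at most $K\sqrt r$, and the same holds for $\sum F'_u$. Hence $\xi^2/\ell_*^2\le r^{-1/2}+3/\sqrt{T'}$, and the claim follows from the choice of $T'$.

\emph{Step 3: enumeration.} Let $\chi\in\{0,1\}^{K\ell_*}$ indicate the unknown choices $\hat\vz_u$, so that $\|\chi\|_2=\sqrt K$. The $(u',j)$ entry of $Z\chi$ is the $\psi$-distance between the $j$th member of $\cL'_{u'}$ and the part of $\hat\vz$ at $u'$. The vector $Z\chi$ has norm at most $\sqrt{K\ell_*}$, and lies within $\xi\sqrt K$ of the column space of $X$. Enumerate a $\xi\sqrt K$-net of the ball of radius $\sqrt{K\ell_*}$ in that space. By Step 2 the net has $\cO(1)$ points. One of them, $\mathbf{q}$, satisfies $\|\mathbf{q}-Z\chi\|_2\le2\xi\sqrt K$, and hence
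$$\frac1K\sum_{u'}\max_j\big|q_{u',j}-(Z\chi)_{u',j}\big|\le2\xi .$$
For each net point, choose at every $u'$ the member of $\cL'_{u'}$ whose entry in that net point is smallest. For the point $\mathbf{q}$, the resulting vector $\vz'$ has $\psi(\vz',\hat\vz)\le\psi(\check\vz,\hat\vz)+4\xi$. Since $2\delta\le\xi$, we get $\psi(\vz',\vz)\le9\xi$.

\emph{Step 4: undoing the encoding.} Project each entry of $\vz'$ onto the disc of radius $\xi^{-1/2}$ about $0$, and call the result $\vz''$. The same operation moves $\vz$ by at most $C_U^2\sqrt\xi$ in $L^1$, so
$$\|\vz''-\vz\|_{L^1}\le2\xi^{-1/2}\psi(\vz',\vz)+C_U^2\sqrt\xi\le(18+C_U^2)\sqrt\xi .$$
Find $\vh'$ that minimizes $\|U\vh'-\vz''\|_{L^1}$ over the $L^2$ unit ball, up to an additive error $\sqrt\xi$. The objective is convex and $C_U$-Lipschitz, so $\cO(1)$ projected subgradient steps suffice. By \eqref{equ:U},
$$c_U\|\vh'-\vh\|_{L^2}\le(37+2C_U^2)\sqrt\xi=c_U/2 .$$
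We carry out this step for every net point and return all the vectors $\vh'$. The running time is dominated by the singular value decomposition of $Z$.
\end{proof}

Lemmas~\ref{lem:blocks} and~\ref{lem:glue} together prove (P3).

\subsection{Separating Sparse Vectors}

It remains to prove (P2).

\begin{lem}
If $T$ is large enough in terms of $\alpha$, then for each subspace $V\subset\CC^m$ of dimension at most two, all but at most $\alpha K$ tuples satisfy
$$\max_j\|(U\vh)_{u_j}\|_{L^2}\ge\tfrac14c_U\|\vh\|_{L^2}\qquad\text{for all }\vh\in V .$$
\label{lem:planes}
\end{lem}

\begin{proof}
Put $\delta_1=c_U^2/(4C_U^2)$. For a unit vector $\vh$, the numbers $\|(U\vh)_u\|_{L^2}$ have mean at least $c_U$ and mean square at most $C_U^2$, by \eqref{equ:U}. By the Paley--Zygmund inequality, at least $\delta_1K$ of them are at least $c_U/2$. The operator norms of the maps $\vh\mapsto(U\vh)_u$ on $V$ have mean square at most $2C_U^2$, so at most $\delta_1K/2$ of them exceed $2C_U/\sqrt{\delta_1}$. This leaves a set $\mathcal{B}_\vh$ of at least $\delta_1K/2$ blocks on which both bounds hold.

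Take a net of the unit sphere of $V$ with mesh $c_U\sqrt{\delta_1}/(8C_U)$. Its size is at most some $N_1=N_1(\alpha)$. A tuple that meets $\mathcal{B}_\vh$ for every net point $\vh$ has the stated property. By \eqref{equ:hitting}, there are at most $18N_1K/(T\delta_1)$ other tuples.
\end{proof}

\begin{proof}[Proof of {\rm (P2)}]
We regard $U$ as fixed. Norms and inner products in $\CC^m$ are those of $L^2$, and $C$ denotes constants that depend only on $\varepsilon$. Let $\vy,\vy'$ have supports $S,S'$ and positive distance, and put $\mu=2|S|+2|S'|\le4m$. Rotate $\vy'$ so that $\langle\vy,\vy'\rangle\ge0$, and put $\ve_\pm=(\vy\pm\vy')/\|\vy\pm\vy'\|$. Then $\langle\ve_+,\ve_-\rangle$ is real, and
$$|\vp_i\vy|^2-|\vp_i\vy'|^2=\|\vy+\vy'\|\,\|\vy-\vy'\|\;\omega_i(\ve_+,\ve_-),\qquad\omega_i(\ve_+,\ve_-):=\operatorname{Re}\big(\vp_i\ve_+\,\overline{\vp_i\ve_-}\big).$$
We have $\|\vy-\vy'\|=\dist(\vy,\vy')$ and $\|\vy+\vy'\|\ge\max\{\|\vy\|,\|\vy'\|\}$. So it suffices to find a constant $\eta>0$ such that, for every such pair, $|\omega_i|<\eta$ on at most $\mu+\varepsilon m$ rows.

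\emph{A net.} Let $\varrho=\|\vy-\vy'\|/\|\vy+\vy'\|\in(0,1]$. Then $\ve_+=\varrho\,\ve_-$ on $S\setminus S'$, and $\ve_+=-\varrho\,\ve_-$ on $S'\setminus S$. The pair $(\ve_+,\ve_-)$ is thus a Lipschitz function, with an absolute constant, of $\varrho$, $(\ve_-)_{S\cup S'}$ and $(\ve_+)_{S\cap S'}$. These lie in unit balls of total real dimension $\mu+1$. Hence the set of pairs that arise from $S,S'$ contains an $\eta$-net of size at most $(C/\eta)^{\mu+1}$.

\emph{One pair.} Fix a pair in the net, let $V$ be its span, and consider the rows before trimming. By Lemma~\ref{lem:planes}, all but $2\alpha M$ rows have the form $\vp_i\vh=\vg_iA_i\vh$ on $V$. Here the $\vg_i$ are independent standard complex Gaussian row vectors, and $A_i:V\to\CC^{Td}$ is a fixed map with least singular value at least $c_2:=2^{-W}c_U/4$. The Hermitian operator $X=\frac12(\ve_+\ve_-^*+\ve_-\ve_+^*)$ on $V$ satisfies
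$$\langle X\ve_+,\ve_-\rangle=\tfrac12\big(1+\langle\ve_+,\ve_-\rangle^2\big)\ge\tfrac12 ,$$
so $\|A_iXA_i^*\|\ge c_2^2/2$. After diagonalization, $\omega_i=\vg_iA_iXA_i^*\vg_i^*$ is a real linear combination of independent standard exponential variables, with one coefficient of modulus at least $c_2^2/2$. These variables $\omega_i$ are therefore independent and have densities bounded by $2/c_2^2$.

\emph{The union bound.} Suppose that, for the trimmed matrix, some pair has $|\omega_i|<\eta$ on more than $\mu+\varepsilon m$ rows. Since $\|\cP_0\|\le C_2$, moving to the nearest net pair changes the vector $(\omega_i)_i$ by at most $C\eta m$ in $\ell_1$. At most $\alpha M$ of its entries change by more than $C\eta/\alpha$. Outside the event excluded in the construction, trimming affects at most $\alpha M$ rows. Since $4\alpha M\le\varepsilon m/2$, at least $\mu+\varepsilon m/2$ of the independent variables belonging to the net pair then have modulus at most $C\eta$. The probability that this occurs for some supports and some net pair is at most
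$$\sum_{S,S'}(C/\eta)^{\mu+1}\,2^m\,(C\eta)^{\mu+\varepsilon m/2}\le C^m\eta^{\varepsilon m/2-1}.$$
This is at most $e^{-m}$ if $\eta$ is a small enough constant and $m$ is large. This proves (P2), and completes the proof of Proposition~\ref{Prop}.
\end{proof}

\section{Discussion}
\label{sec:Discuss}

When the measurement vectors can be designed, requiring polynomial-time decoding does not change the leading-order number of measurements for stable sparse phase retrieval, at any outlier fraction below one half. The two stages of \cite{IVW} suffice for this, provided that the first stage also exploits sparsity.

The result concerns the number of measurements, and we do not propose the decoder for practical use. Although its constants are independent of $s$ and $N$, they grow extremely quickly as $\epsilon\to0$ or $\gamma\to1/2$. It would be useful to find their correct dependence on these parameters. Our proof also relies on the unequal weights in \eqref{equ:rows}, and gives no information about efficient recovery from i.i.d.\ Gaussian or Fourier measurements at the count \eqref{equ:count}.

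\end{document}
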